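# Path dependence of efficient portfolios under different borrowing and saving rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the optimal terminal wealth in Markowitz's problem remains a function of the terminal stock price when borrowing costs more than saving. The market is of Black–Scholes type, with one stock whose appreciation rate exceeds both interest rates. The answer is no. The optimal terminal wealth is an explicit function of the product of the terminal price and an increasing process, which grows at deterministic rates while the investor borrows or saves. In the all-in-stock region this process is her number of shares, so she always returns to that region with more shares than she left with. If the payoff may depend on the prices at only $n$ deterministic dates, the least increase in the mean-square deviation from the target has exact order $n^{-3/2}$. We also prove that every square-integrable distribution has a unique cheapest claim. A square-integrable European claim $f(S_T)$ is the cheapest with its distribution if and only if, up to a null set, $f$ is nondecreasing and $f(s)/s$ is monotone. Thus the path-independence principle of Cox, Leland and Dybvig fails in this market, however small the gap between the rates.

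**Keywords.** Mean-variance portfolio selection; different borrowing and saving rates; path dependence; occupation time; cost efficiency

**2020 Mathematics Subject Classification.** 91G10; 91G20; 93E20; 60H30; 35R35.

## 1 Introduction

Markowitz's mean-variance model [19] has a particularly simple solution in a Black–Scholes market with one interest rate. The efficient portfolio of Zhou and Li [25] is rebalanced continuously, yet its terminal value is a constant minus a multiple of a negative power of the terminal stock price. The investor could have bought it as a European option.

This is an instance of a general principle. Cox and Leland [6] showed that optimal strategies in that market are path independent. Dybvig [9] gave a preference-free form of the result: the cheapest claim with a given distribution is a nondecreasing function of the terminal price. Bernard, Boyle and Vanduffel [2] developed the theory of such *cost-efficient* claims.

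Less is known in markets with frictions. Pelsser and Vorst [22] showed that transaction costs can overturn Dybvig's comparisons. Jouini and Kallal [15] characterized efficient claims in finite-state models with frictions, including borrowing costs, and observed that frictions can make familiar strategies inefficient. Bernard and Sturm [3] treated incomplete markets by a minimax argument, after relaxing the distributional constraint in convex order. Xu, Xu and Zhou [24] posed the problem of the cheapest claim under different borrowing and saving rates. They solved it under sufficient conditions which make the hedge never borrow or never save.

Guan, Shi and Xu [12] solved Markowitz's problem under two rates. Their investor borrows at low wealth, saves at high wealth, and holds only the stock in between. She thus moves between borrowing and saving, which is the case not covered in [24]. Her strategy is given in feedback form, and the payoff it produces is not described.

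This paper asks how that payoff depends on the stock price path. One might expect path independence, since each outer region behaves like a one-rate market and the strategy in the middle is buy-and-hold. We show instead that the terminal wealth is $G(N_TS_T)$. Here $G$ is explicit, and $\ln (N_t/N_0)$ is a weighted occupation time of the two outer regions. In the all-in-stock region $N$ is the number of shares, and both weights are strictly positive. So the holding rises after every excursion from the no-trading region, on either side. Under transaction costs, by contrast, it rises at one edge of the no-trading region and falls at the other (Dai, Xu and Zhou [8]).

We then measure what this memory is worth. No payoff with finitely many deterministic fixing dates is optimal, and with $n$ dates the least loss has order $n^{-3/2}$. The exponent corresponds to the $L^2$-rate $3/4$ found by Ngo and Ogawa [21] for occupation times. Müller-Gronbach and Yaroslavtseva [20] and Ellinger [11] proved lower bounds of that order for autonomous equations with discontinuous drift. Our thresholds move in time, so we give a separate proof by martingale differences. The upper bound needs more than an $L^2$-approximation, because the approximating payoff must also be affordable under a nonlinear pricing rule.

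Finally, we determine all cost-efficient European claims. For one stock with constant coefficients and an appreciation rate above both rates, the two cases found in [24] are the only ones in which the cheapest claim is European. The reason is that a path-independent state price density has a real-analytic shadow interest rate. Such a rate cannot equal the saving rate on one set of positive measure and the borrowing rate on another.

Section 2 sets up the model and Section 3 states the results. Section 4 reduces the optimal wealth to a Brownian motion with a step drift. Section 5 treats finitely many fixing dates, and Section 6 treats cost efficiency. Section 7 concludes. A PDE lemma is proved in the Appendix.

## 2 Model Formulation

Let $\{\mathcal F_t\}$ be the augmented filtration of a one-dimensional Brownian motion $W$. The stock price satisfies $\mathrm dS_t=S_t(\mu\,\mathrm dt+\sigma\,\mathrm dW_t)$ with $S_0>0$. The saving rate is $r_1$ and the borrowing rate is $r_2$. Throughout the paper the coefficients are constant and
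$$\sigma>0,\qquad \mu>r_2>r_1 .$$
Put $a_i=(\mu-r_i)/\sigma^2$ and $g(y)=r_1y^+-r_2y^-$. A portfolio is a progressively measurable process $\pi$ with $\mathbb E\int_0^T\pi_t^2\,\mathrm dt<\infty$, which gives the amount held in the stock. The wealth follows
$$\mathrm dX_t=\big[g(X_t-\pi_t)+\mu\pi_t\big]\mathrm dt+\sigma\pi_t\,\mathrm dW_t, \tag{2.1}$$
and $Y=X-\pi$ is the *cash balance*.

By Lagrange duality [12, Remark 2.1], Markowitz's problem reduces to the following problem with a target $d>0$:
$$V(x,t)=\inf_\pi\mathbb E\big[(X_T-d)^2\mid X_t=x\big],\qquad x<de^{-r_1(T-t)}. \tag{2.2}$$
By [12, Theorems 3.1 and 3.4, Proposition 3.2], there are boundaries $0<B(t)<L(t)<de^{-r_1(T-t)}$ such that the optimal feedback is
$$\pi^*(x,t)=\begin{cases}-a_2V_x/V_{xx},&x<B(t)\quad\text{(borrowing)},\\ x,&B(t)\le x\le L(t)\quad\text{(all-in-stock)},\\ -a_1V_x/V_{xx},&x>L(t)\quad\text{(saving)}.\end{cases}$$
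Their terminal values are $B_T=a_2d/(1+a_2)$ and $L_T=a_1d/(1+a_1)$. We fix $x<de^{-r_1T}$ and denote by $X^*$ the optimal wealth with $X_0^*=x$.

A *claim* is an element $\xi$ of $L^2(\mathcal F_T)$. It is *European* if it is a Borel function of $S_T$. By [10], every claim has a unique *hedge*, that is, a solution $(X,\pi)$ of (2.1) with $X_T=\xi$. The hedge is Lipschitz in $\xi$ for the usual $L^2$ norms. The *cost* of $\xi$ is $\mathcal C(\xi)=X_0$. We call $\xi$ *cost-efficient* if no claim with the same law costs less.

A *rate process* is a progressively measurable $r$ with values in $[r_1,r_2]$. Its deflator is given by
$$\mathrm dH^r_t=-H^r_t\Big(r_t\,\mathrm dt+\frac{\mu-r_t}{\sigma}\,\mathrm dW_t\Big),\qquad H_0^r=1 .$$
For every hedge, Itô's formula gives
$$H_t^rX_t=\mathbb E\Big[H_T^r\xi+\int_t^TH_u^r\big((r_u-r_1)Y_u^++(r_2-r_u)Y_u^-\big)\mathrm du\;\Big|\;\mathcal F_t\Big]. \tag{2.3}$$
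This yields the well-known formula [7, 10]
$$\mathcal C(\xi)=\max_r\mathbb E[H_T^r\xi]. \tag{2.4}$$
We say that $r$ *prices* $\xi$ if it attains the maximum. This happens exactly when $r=r_1$ a.e. on $\{Y>0\}$ and $r=r_2$ a.e. on $\{Y<0\}$.

## 3 Main Results

### 3.1 Optimal Payoff

Define
$$\beta(t)=\frac{\sigma^2}{2}\big(1-\pi^*_x(B(t)-,t)\big),\qquad \gamma(t)=\frac{\sigma^2}{2}\big(1-\pi^*_x(L(t)+,t)\big),$$
and
$$G(s)=\begin{cases}d-(d-B_T)(s/B_T)^{-a_2},&0<s<B_T,\\ s,&B_T\le s\le L_T,\\ d-(d-L_T)(s/L_T)^{-a_1},&s>L_T.\end{cases}$$

**Theorem 3.1 (Occupation-time Representation).** *The functions $\beta$ and $\gamma$ are well defined, continuous and strictly positive on $[0,T]$. There is a constant $N_0>0$ such that*
$$N_t=N_0\exp\Big(\int_0^t\big(\beta(u)\mathbf 1_{\{X_u^*<B(u)\}}+\gamma(u)\mathbf 1_{\{X_u^*>L(u)\}}\big)\mathrm du\Big)$$
*has the following properties almost surely, for all $t\in[0,T]$.*

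1. *$X_t^*<B(t)$ if and only if $N_tS_t<B(t)$, and $X_t^*>L(t)$ if and only if $N_tS_t>L(t)$.*
2. *If $B(t)\le X_t^*\le L(t)$, then $X_t^*=N_tS_t$.*
3. *$X_T^*=G(N_TS_T)$.*

*Proof.* See Section 4. $\square$

Suppose the investor leaves the all-in-stock region at time $t_1$, borrows, and first returns at time $t_2$. Her number of shares has then been multiplied by $\exp\int_{t_1}^{t_2}\beta(u)\,\mathrm du>1$, whatever the price did in between. An excursion into the saving region has the same effect, with $\gamma$ in place of $\beta$.

With a single rate one would have $B=L$ and $\beta=\gamma=\sigma^2(1+a_1)/2$. Then $N$ is deterministic, and property 3 gives the classical European payoff. The next result shows that the path dependence cannot be removed when $r_2>r_1$.

For a finite deterministic set $\tau\subset(0,T]$, let $V^\tau$ be the infimum of $\mathbb E(X_T-d)^2$ over all portfolios for which $X_0=x$ and $X_T$ is a Borel function of $(S_t)_{t\in\tau}$. Trading is still continuous; only the payoff is restricted.

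**Theorem 3.2 (Loss from Finitely Many Fixing Dates).** *There are constants $0<c\le C$, depending only on the market coefficients, $T$, $d$ and $x$, such that*
$$c\,n^{-3/2}\le\inf_{\#\tau=n}V^\tau-V(x,0)\le C\,n^{-3/2}\qquad\text{for all }n\ge1 .$$
*The upper bound holds for $\tau=\{T/n,2T/n,\dots,T\}$.*

*Proof.* See Section 5. $\square$

### 3.2 Cost Efficiency

**Theorem 3.3 (Cheapest Claim).** *For every law $\nu$ on $\mathbb R$ with finite second moment there is an a.s. unique cost-efficient claim with law $\nu$. A claim is cost-efficient if and only if it is a nonincreasing function of $H_T^r$ for some rate process $r$ that prices it.*

*Proof.* See Section 6.1. $\square$

The second assertion is a continuous-time counterpart of the criterion in [15].

**Theorem 3.4 (Cost-efficient European Claims).** *A European claim $f(S_T)\in L^2$ is cost-efficient if and only if, after a change of $f$ on a Lebesgue-null set,*
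$$f\text{ is nondecreasing}\quad\text{and}\quad s\mapsto f(s)/s\text{ is monotone on }(0,\infty). \tag{3.1}$$

*Proof.* See Section 6.2. $\square$

Condition (3.1) involves none of the market coefficients. Calls $(s-K)^+$, covered calls $\min\{s,K\}$, protective puts $\max\{s,K\}$ and positive powers satisfy it.

Digital calls $\mathbf 1_{\{s>K\}}$ and call spreads with positive strikes violate it. So does the one-rate Markowitz payoff $d-ks^{-a}$, where $k,a>0$. Each of these is cost-efficient under a single rate below $\mu$. Under two rates, a path-dependent claim delivers the same distribution at a strictly lower cost.

## 4 Related SDE with a Step Drift

Multiply $X_t$, $\pi_t$ and $S_t$ by $e^{r_1(T-t)}/d$, and use $\sigma^2t$ as time. All four theorems are invariant under this change. From now on we therefore assume
$$d=\sigma=1,\qquad r_1=0,\qquad \mu=a_1,\qquad r_2=a_1-a_2 .$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

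We use the following facts from [12, Theorem 5.1 and Section 6.1]. Let $\phi(z,t)$ be the wealth level at which $V_x(\cdot,t)=-e^z$. In the notation of [12], $\phi(z,t)=-w(z,T-t)$. Put
$$R=-\phi/\phi_z,\qquad A=\min\{\max\{R,a_2\},a_1\},\qquad r^*=\mu-A .$$
Then $\phi\in C^{2+\alpha,1+\alpha/2}_{\rm loc}(\mathbb R\times[0,T])$ for some $\alpha\in(0,1)$, and
$$\phi_t+\tfrac12A^2\phi_{zz}-\big(r^*-\tfrac12A^2\big)\phi_z-r^*\phi=0,\qquad\phi(z,T)=1-\tfrac12e^z, \tag{4.1}$$
$$ce^z\le-\phi_z\le Ce^z,\qquad e^{-r_2T}-Ce^z\le\phi\le1-ce^z. \tag{4.2}$$
At wealth $\phi$ we have $V_{xx}=-e^z/\phi_z$ and $\pi^*=-A\phi_z$. The borrowing region is $\{R<a_2\}$ and the saving region is $\{R>a_1\}$. Note that
$$R_z=-1+\phi\phi_{zz}/\phi_z^2. \tag{4.3}$$

**Lemma 4.1.** *For every $t\in[0,T]$, $R_z(z,t)<0$ wherever $\phi(z,t)>0$. The functions $l<b$ defined by $R(l(t),t)=a_1$ and $R(b(t),t)=a_2$ are Lipschitz on $[0,T]$.*

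*Proof.* See the Appendix. $\square$

In [12], the inequality $R_z<0$ is proved in the all-in-stock region under additional conditions on the coefficients. We need it without them.

**Proof of Theorem 3.1.** The function $A$ is bounded and Lipschitz in $z$. Let $Z$ solve
$$\mathrm dZ_t=-\big(r^*+\tfrac12A^2\big)(Z_t,t)\,\mathrm dt-A(Z_t,t)\,\mathrm dW_t,\qquad\phi(Z_0,0)=x .$$
Put $X_t=\phi(Z_t,t)$ and $\pi_t=-(A\phi_z)(Z_t,t)$. By (4.1),
$$\mathrm dX=[r^*(X-\pi)+\mu\pi]\,\mathrm dt+\pi\,\mathrm dW .$$
The cash balance $-\phi_z(R-A)$ is positive only where $r^*=r_1$ and negative only where $r^*=r_2$. Hence $X=X^*$, and the rate process $r^*(Z_t,t)$ prices $X_T^*$. Its deflator is $e^{Z_t-Z_0}$.

We have $B(t)=\phi(b(t),t)$ and $L(t)=\phi(l(t),t)$, so $\lambda_1=\ln L$ and $\lambda_2=\ln B$ are Lipschitz. In the outer regions $\pi_x^*=-A\phi_{zz}/\phi_z$. At either boundary this tends to $1+R_z$, by (4.3). Therefore
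$$\beta(t)=-\tfrac12R_z(b(t),t),\qquad\gamma(t)=-\tfrac12R_z(l(t),t).$$
These functions are continuous, and they are positive by Lemma 4.1.

Consider the Lamperti transform $\Lambda(z,t)=\lambda_2(t)-\int_{b(t)}^zA(y,t)^{-1}\mathrm dy$. Explicitly,
$$\Lambda(z,t)=\begin{cases}\lambda_1(t)-(z-l(t))/a_1,&z<l(t),\\ \ln\phi(z,t),&l(t)\le z\le b(t),\\ \lambda_2(t)-(z-b(t))/a_2,&z>b(t).\end{cases} \tag{4.4}$$
Since $\phi_z/\phi=-1/a_2$ at $b(t)$, for a.e. $t$ and all $z>b(t)$ we get
$$\Lambda_t=\lambda_2'+b'/a_2=(\phi_t/\phi)(b(t),t).$$
The same computation applies at $l(t)$. So $\Lambda_t$ is bounded, and it is continuous in $z$ for a.e. $t$. Also $\Lambda_{zz}=A_z/A^2$ is bounded. The Itô–Krylov formula [16, Section 2.10] applies to $P_t=\Lambda(Z_t,t)$ and gives
$$\mathrm dP_t=\mathrm dW_t+\big(\Theta+\tfrac12A_z\big)(Z_t,t)\,\mathrm dt,\qquad\Theta=\Lambda_t+\frac{r^*}{A}+\frac A2 .$$

In the middle region $A=R$, and (4.1) and (4.3) give
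$$\Lambda_t=\frac{\phi_t}{\phi}=-\frac12-\frac12R_z-\frac{r^*}{A}+\frac A2+r^*.$$
Thus $\Theta+\frac12R_z=\mu-\frac12$ there. In each outer region $A_z=0$ and $\Theta$ does not depend on $z$. By continuity in $z$, $\Theta=\mu-\frac12+\beta(t)$ for $z>b(t)$, and $\Theta=\mu-\frac12+\gamma(t)$ for $z<l(t)$. We conclude that
$$\mathrm dP_t=\mathrm d\ln S_t+q(P_t,t)\,\mathrm dt,\qquad q(p,t)=\beta(t)\mathbf 1_{\{p<\lambda_2(t)\}}+\gamma(t)\mathbf 1_{\{p>\lambda_1(t)\}}. \tag{4.5}$$

With $N_0=e^{P_0}/S_0$, this says that $e^{P_t}=N_tS_t$. Properties 1 and 2 follow from (4.4). Property 3 follows from (4.4) at $t=T$ and $1-X_T^*=\frac12e^{Z_T}$. $\square$

We record some estimates for Section 5. Let $z(p,t)$ be the inverse of $\Lambda(\cdot,t)$. It is Lipschitz in $(p,t)$, with $z_p=-A$. Put $F(p,t)=\phi(z(p,t),t)$, so that $X_t^*=F(P_t,t)$, $F_p=\pi^*(F,t)$, and $F=e^p$ on $[\lambda_2(t),\lambda_1(t)]$. By (4.2),
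$$ce^{-C|p|}\le F_p\le Ce^{C|p|},\qquad|F|+e^{z}\le Ce^{C|p|},\qquad0<V_{xx}\le C. \tag{4.6}$$
The functions $F-F_p$ and $r^*$ are locally Lipschitz in $p$, uniformly in $t$. Hence
$$\begin{aligned}(F-F_p)^+&\le Ce^{C|p|}(p-\lambda_1)^+,& r^*-r_1&\le C(\lambda_1-p)^+,\\ (F-F_p)^-&\le Ce^{C|p|}(\lambda_2-p)^+,& r_2-r^*&\le C(p-\lambda_2)^+.\end{aligned} \tag{4.7}$$
We write $\bar q=\sup q$ and $C_0=|\mu-\frac12|+\bar q+\operatorname{Lip}(\lambda_1)+\operatorname{Lip}(\lambda_2)$.

## 5 Payoffs with Finitely Many Fixing Dates

### 5.1 Proof of the Lower Bound in Theorem 3.2

Let $\xi$ be a claim of cost $x$ that is a function of $(S_t)_{t\in\tau}$, where $\#\tau=n$. Since $2(1-X_T^*)=e^{Z_T}$ and $r^*$ prices $X_T^*$, (2.4) gives
$$\mathbb E(\xi-1)^2-V(x,0)=\mathbb E(\xi-X_T^*)^2+\mathbb E\big[e^{Z_T}(X_T^*-\xi)\big]\ge\mathbb E(\xi-X_T^*)^2. \tag{5.1}$$

*Step 1: reduction to single periods.* Both $V(X_t^*,t)$ and $e^{Z_t}X_t^*$ are martingales, and $X_T^*=1-(1-X_T^*)^2-\frac12e^{Z_T}X_T^*$. Hence $\mathbb E[X_T^*\mid\mathcal F_t]=m(P_t,t)$, where
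$$m=1-V(F,t)-\tfrac12e^zF,\qquad m_p=\tfrac12e^z(F_p+AF).$$
Let $\kappa=\min_t(\lambda_1-\lambda_2)>0$. Since $F>0$ for $p\ge\lambda_2(t)$,
$$m_p(p,t)\ge c\quad\text{whenever }|p-\lambda_1(t)|\le\kappa. \tag{5.2}$$

Fix $h_0>0$ with $8\sqrt{h_0}\le\kappa$ and $C_0\sqrt{h_0}\le1$, and an even integer $n_0\ge T/h_0$. Add the points $jT/(n_0n)$, $0\le j\le n_0n$, to $\tau$. The resulting partition $0=t_0<t_1<\cdots$ contains $T/2$. It has at most $(n_0+1)n$ intervals, of lengths $h_k=t_{k+1}-t_k\le h_0$.

Put $\Delta_k=W_{t_{k+1}}-W_{t_k}$ and $\mathcal G_k=\mathcal F_{t_k}\vee\sigma(\Delta_k)$. Then $\mathbb E[\xi\mid\mathcal F_{t_{k+1}}]$ is $\mathcal G_k$-measurable. The increments of the martingale $\mathbb E[X_T^*-\xi\mid\mathcal F_t]$ are orthogonal, so
$$\mathbb E(\xi-X_T^*)^2\ge\sum_k\mathbb E\operatorname{Var}\big(m(P_{t_{k+1}},t_{k+1})\mid\mathcal G_k\big). \tag{5.3}$$

*Step 2: one period.* Fix $k$ with $t_k\ge T/2$ and write $h=h_k$. For $0\le u\le1$,
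$$W_{t_k+uh}-W_{t_k}=u\Delta_k+\sqrt h\,W^\circ_u,$$
where $W^\circ$ is a standard Brownian bridge independent of $\mathcal G_k$. Consider the $\mathcal G_k$-event
$$E_k=\big\{|P_{t_k}-\lambda_1(t_k)|\le\sqrt h,\ |\Delta_k|\le\sqrt h\big\}.$$
A Brownian motion with bounded Borel drift has a transition density with a Gaussian lower bound [1]. As $t_k\ge T/2$, this gives $\mathbb P(E_k)\ge c\sqrt h$. On $E_k$, (4.5) yields
$$\big|P_{t_k+uh}-\lambda_1(t_k+uh)-\sqrt h\,W_u^\circ\big|\le3\sqrt h,\qquad0\le u\le1 .$$

Let $\gamma_0=\min\gamma$ and $\varepsilon=\gamma_0/(8\max\gamma)$. The events
$$\Gamma_\pm=\big\{\max|W^\circ|\le5,\ \pm W^\circ\ge4\text{ on }[\varepsilon,1-\varepsilon]\big\}$$
are independent of $\mathcal G_k$ and have a fixed positive probability. On $E_k\cap\Gamma_\pm$ the process $P$ stays within $\kappa$ of $\lambda_1$, so it does not enter the borrowing region. For $u\in[\varepsilon,1-\varepsilon]$ it lies above $\lambda_1$ on $\Gamma_+$ and below $\lambda_1$ on $\Gamma_-$. Therefore
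$$\int_{t_k}^{t_{k+1}}q(P_t,t)\,\mathrm dt\ \begin{cases}\ge\frac34\gamma_0h&\text{on }E_k\cap\Gamma_+,\\[2pt] \le\frac14\gamma_0h&\text{on }E_k\cap\Gamma_-.\end{cases}$$
The variable $P_{t_{k+1}}$ is this integral plus a $\mathcal G_k$-measurable term. By (5.2), the conditional variance in (5.3) is at least $ch^2$ on $E_k$.

*Step 3: summation.* By (5.1), (5.3) and Jensen's inequality,
$$\mathbb E(\xi-1)^2-V(x,0)\ge c\sum_{t_k\ge T/2}h_k^{5/2}\ge c\,(T/2)^{5/2}\big((n_0+1)n\big)^{-3/2}.\qquad\square$$

### 5.2 Proof of the Upper Bound in Theorem 3.2

In each period we replace the random growth of $N$ by a growth factor fixed at the start of the period. We finance the resulting payoff with two accounts, one that never borrows and one that never saves. Put $\psi_h(y)=(1+y^2/h)^{-1}$.

**Lemma 5.1.** *There are $h_1,C>0$ with the following property. Let $0\le t<t+h\le T$ and $h\le h_1$. Then there is a Borel function $\theta:\mathbb R\to[-Ch,Ch]$ such that, for every $p$, the variable*
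$$\xi=F\big(p+\theta(p)+\ln(S_{t+h}/S_t),\,t+h\big)$$
*satisfies:*

1. *$\xi$ is the sum of the values at $t+h$ of two wealth processes whose values at $t$ add up to $F(p,t)$;*
2. *$\mathbb EV(\xi,t+h)\le V(F(p,t),t)+Ch^2\psi$, where $\psi=\sum_{i=1}^2\psi_h(p-\lambda_i(t))$.*

*Proof.* Start the optimal process at $P_t=p$. Put
$$\xi^*=F(P_{t+h},t+h),\qquad H_u=e^{Z_u-Z_t},\qquad Q=\int_t^{t+h}q(P_u,u)\,\mathrm du .$$
Then $\mathbb E[H_{t+h}\xi^*]=F(p,t)$. Let $\bar Q$ equal $\int_t^{t+h}\beta$ if $p<\lambda_2(t)$, equal $\int_t^{t+h}\gamma$ if $p>\lambda_1(t)$, and equal $0$ otherwise. Note that $|Q-\bar Q|\le\bar qh$. For $|\eta|\le\bar\eta:=(\bar q+1)h$, define
$$P^\eta=p+\bar Q+\eta+\ln(S_{t+h}/S_t)=P_{t+h}+\eta-(Q-\bar Q),\qquad\xi^\eta=F(P^\eta,t+h).$$

Let $\omega=\max_{t\le u\le t+h}|W_u-W_t|+(C_0+\bar q+1)h$. Both $P_u$ and $P^\eta$ lie within $\omega$ of $p$. Both $P_u-\lambda_i(u)$ and $P^\eta-\lambda_i(t+h)$ lie within $\omega$ of $p-\lambda_i(t)$. So, outside the event
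$$E=\big\{\omega\ge\min_i|p-\lambda_i(t)|\big\},$$
these three differences have the same sign for each $i$, and $Q=\bar Q$.

On $E$ we have $|p|\le\omega+C$ and $1\le(1+\omega^2/h)\psi$. Since $\omega/\sqrt h$ has uniformly Gaussian tails, for all $j,k\ge0$,
$$\mathbb E\big[e^{k(|p|+\omega)}\omega^j\mathbf 1_E\big]\le C_{j,k}\,h^{j/2}\psi. \tag{5.4}$$
Also $H_u$, $1/H_u$ and $H^{r_i}_{t+h}/H_u^{r_i}$ are at most $e^{C\omega}$. For the first two, this holds because $z(p,t)$ is Lipschitz.

*Step 1: two accounts.* Write $F(\cdot,t+h)=f_1+f_2$, where
$$f_2(y)=\big(F(y,t+h)-e^y\big)\mathbf 1_{\{y<\lambda_2(t+h)\}} .$$
Both functions are $C^1$, with $f_1-f_1'=(F-F_p)^+$ and $f_2-f_2'=-(F-F_p)^-$. The Black–Scholes hedge of $f_i(P^\eta)$ at the constant rate $r_i$ has cash balance
$$Y_u^i=\mathbb E\big[(H^{r_i}_{t+h}/H^{r_i}_u)\,(f_i-f_i')(P^\eta)\mid\mathcal F_u\big].$$
Thus $Y^1\ge0\ge Y^2$, and both hedges solve (2.1). Let $\Pi(\eta)$ be the sum of their values at $t$. By (2.3),
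$$\Pi(\eta)-\mathbb E[H_{t+h}\xi^\eta]=\mathbb E\int_t^{t+h}H_u\big((r_u^*-r_1)Y_u^1+(r_2-r_u^*)|Y_u^2|\big)\mathrm du .$$
Insert the formula for $Y^i$, and use the tower property and (4.7). For $i=1$ this produces the factor
$$(\lambda_1(u)-P_u)^+\,(P^\eta-\lambda_1(t+h))^+\le\omega^2\mathbf 1_E,$$
and $i=2$ is symmetric. By (5.4), for every $k$,
$$0\le\Pi(\eta)-\mathbb E[H_{t+h}\xi^\eta]\le C_kh^2\psi e^{-k|p|}. \tag{5.5}$$

*Step 2: meeting the budget.* We have $P^{\bar\eta}\ge P_{t+h}+h$ and $P^{-\bar\eta}\le P_{t+h}-h$. By (4.6),
$$\pm\,\mathbb E\big[H_{t+h}(\xi^{\pm\bar\eta}-\xi^*)\big]\ge che^{-C|p|} .$$
Since $\psi\le2$, (5.5) gives $\Pi(-\bar\eta)<F(p,t)<\Pi(\bar\eta)$ for all $p$, provided $h_1$ is small. Let $\eta$ be the smallest root of $\Pi(\eta)=F(p,t)$ in $[-\bar\eta,\bar\eta]$. It is Borel in $p$, because $\Pi$ is jointly continuous in $(p,\eta)$ on each of the three intervals defining $\bar Q$. The choice $\theta=\bar Q+\eta$ gives assertion 1.

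*Step 3: the loss.* By (4.6), $|\xi^0-\xi^*|\le Che^{C(|p|+\omega)}\mathbf 1_E$. Using (4.6), (5.4) and (5.5),
$$ce^{-C|p|}|\eta|\le\big|\mathbb E[H_{t+h}(\xi^\eta-\xi^0)]\big|\le\big|\mathbb E[H_{t+h}(\xi^\eta-\xi^*)]\big|+\mathbb E\big[H_{t+h}|\xi^0-\xi^*|\big]\le C_kh\psi e^{-k|p|}.$$
As $k$ is arbitrary, it follows that
$$\mathbb E(\xi^\eta-\xi^*)^2\le C\,\mathbb E\big[e^{C(|p|+\omega)}(\eta^2+h^2\mathbf 1_E)\big]\le Ch^2\psi .$$
Now $\mathbb EV(\xi^*,t+h)=V(F(p,t),t)$, $V_x(\xi^*,t+h)=-e^{z(p,t)}H_{t+h}$ and $V_{xx}\le C$. Taylor's formula and (5.5) give
$$\mathbb EV(\xi^\eta,t+h)-V(F(p,t),t)\le e^{z(p,t)}\big(\Pi(\eta)-\mathbb E[H_{t+h}\xi^\eta]\big)+C\,\mathbb E(\xi^\eta-\xi^*)^2\le Ch^2\psi.\qquad\square$$

We now prove the upper bound. Let $h=T/n$ and $t_k=kh$. The portfolio $\pi=0$ covers the finitely many $n$ with $h>h_1$, so assume $h\le h_1$. Let $\theta_k$ be given by Lemma 5.1 on $[t_k,t_{k+1}]$. Define $\hat P_0=P_0$ and
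$$\hat P_u=\hat P_{t_k}+\frac{u-t_k}{h}\,\theta_k(\hat P_{t_k})+\ln(S_u/S_{t_k}),\qquad t_k\le u\le t_{k+1}.$$
This is a Brownian motion with bounded adapted drift, so it has all exponential moments. The claim $\hat\xi=F(\hat P_T,T)<1$ is a function of $S_{t_1},\dots,S_{t_n}$.

By assertion 1 and (2.3), $H^r_{t_k}F(\hat P_{t_k},t_k)$ is a supermartingale for every rate process $r$. Hence $\mathcal C(\hat\xi)\le x$. By assertion 2,
$$\mathbb E(\hat\xi-1)^2-V(x,0)\le Ch^2\sum_{i=1}^2\sum_{k=0}^{n-1}\mathbb E\,\psi_h(D^i_{t_k}),\qquad D^i=\hat P-\lambda_i. \tag{5.6}$$

Each $D=D^i$ is again a Brownian motion with bounded drift. The inequality $\psi_h(y+y')\ge\frac12\psi_h(y)\psi_h(y')$ shows that $\mathbb E[\psi_h(D_u)\mid\mathcal F_{t_k}]\ge c\,\psi_h(D_{t_k})$ for $t_k\le u\le t_{k+1}$. Choose $\varphi$ with $\varphi''=\psi_h$ and $\varphi'(0)=0$, so that $|\varphi'|\le2\sqrt h$. Itô's formula for $\varphi(D)$ then gives
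$$h\sum_k\mathbb E\,\psi_h(D_{t_k})\le C\,\mathbb E\int_0^T\psi_h(D_u)\,\mathrm du\le C\sqrt h .$$
So the right side of (5.6) is at most $Ch^{3/2}$.

Finally, $\mathcal C$ is continuous and $\mathcal C(1)=1>x$. Some convex combination of $\hat\xi$ and $1$ therefore costs exactly $x$. It has the same fixing dates and is at least as close to the target as $\hat\xi$. $\square$

## 6 Cost-efficient Claims

In this section $A=\mu-r\in[a_2,a_1]$ for a general rate process $r$. Itô's formula gives
$$\mathrm d(H^r_tS_t)=(1-A_t)H^r_tS_t\,\mathrm dW_t. \tag{6.1}$$

### 6.1 Proof of Theorem 3.3

The ingredients of the next lemma are known; see Chen and Epstein [5] for the compactness and Martini [18] for the absence of atoms. We include a short proof, with a test function of the kind used in [14].

**Lemma 6.1.** *The set $\mathcal H$ of all $H_T^r$ is convex and weakly compact in $L^2$. Each of its elements has an atomless law.*

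*Proof.* By (6.1), the processes $H^rS/S_0$ are exactly the square-integrable martingales $M=1+\int\zeta\,\mathrm dW$ with $(1-a_1)M\le\zeta\le(1-a_2)M$. Their terminal values form a convex closed subset of $L^2$. This set is bounded in every $L^p$ with $p<\infty$, so it is closed in probability. Multiplying by $S_0/S_T$, we see that $\mathcal H$ is convex, bounded and closed in $L^2$.

Since $A\ge a_2>0$, Girsanov's theorem gives an equivalent probability $\tilde{\mathbb P}$ under which $\ln H^r=-\int A\,\mathrm d\tilde W$ for a Brownian motion $\tilde W$. Fix $y_0\in\mathbb R$ and $\varepsilon>0$. Put $\vartheta=a_2^2/(2a_1^2)$, $s=T+\varepsilon-t$ and
$$\varphi(y,t)=s^{-\vartheta}\exp\big(-(y-y_0)^2/(2a_1^2s)\big).$$
Then
$$\varphi_t+\tfrac12A^2\varphi_{yy}=\varphi\Big(\frac{a_2^2-A^2}{2a_1^2s}+\frac{(A^2-a_1^2)(y-y_0)^2}{2a_1^4s^2}\Big)\le0 .$$
So $\varphi(\ln H_t^r,t)$ is a bounded $\tilde{\mathbb P}$-supermartingale, and $\varepsilon^{-\vartheta}\,\tilde{\mathbb P}(\ln H_T^r=y_0)\le T^{-\vartheta}$. Let $\varepsilon\to0$. $\square$

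As in [3], we relax the distributional constraint. Let $\mathcal K$ be the closed convex hull in $L^2$ of the claims with law $\nu$. It is weakly compact. By the minimax theorem [23], there are $H^*\in\mathcal H$ and $\xi^*\in\mathcal K$ with
$$\mathbb E[H\xi^*]\le\mathbb E[H^*\xi^*]\le\mathbb E[H^*\xi]\qquad\text{for all }H\in\mathcal H,\ \xi\in\mathcal K. \tag{6.2}$$

Because $H^*$ is atomless, some nonincreasing function $\xi^0$ of $H^*$ has law $\nu$. We claim that $\xi^0$ is the only minimizer of $\mathbb E[H^*\xi]$ over $\mathcal K$. The Hardy–Littlewood rearrangement inequality [13] gives
$$\mathbb E\big[\xi\mathbf 1_{\{H^*>y\}}\big]\ge\mathbb E\big[\xi^0\mathbf 1_{\{H^*>y\}}\big],\qquad y\ge0,$$
for every $\xi$ with law $\nu$, hence for every $\xi\in\mathcal K$. Integrating in $y$ shows that $\xi^0$ is a minimizer. For any minimizer $\xi$, equality holds for a.e. $y$, and then for all $y$ by right-continuity. Thus $\mathbb E[\xi\mid H^*]=\xi^0$. Since $\|\xi\|_2\le\|\xi^0\|_2$ on $\mathcal K$, we get $\xi=\xi^0$. This proves the claim.

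Consequently $\xi^*=\xi^0$ has law $\nu$. By (6.2) and (2.4), every claim $\xi$ with law $\nu$ satisfies
$$\mathcal C(\xi^0)=\mathbb E[H^*\xi^0]\le\mathbb E[H^*\xi]\le\mathcal C(\xi),$$
and the first inequality is strict unless $\xi=\xi^0$. This gives existence, uniqueness and the "only if" part of the criterion.

Conversely, suppose that $r$ prices $\xi$ and that $\xi$ is a nonincreasing function of $H^r_T$. For every $\xi'$ with the same law, the rearrangement inequality gives $\mathcal C(\xi)=\mathbb E[H_T^r\xi]\le\mathbb E[H_T^r\xi']\le\mathcal C(\xi')$. $\square$

### 6.2 Proof of Theorem 3.4

**Lemma 6.2.** *The hedge of a cost-efficient claim satisfies $\pi\ge0$ a.e.*

*Proof.* Suppose that $\pi<0$ on a set of positive measure. Regard $\xi$, $X$ and $\pi$ as functionals of the Brownian path. Let $\epsilon$ be an elementary predictable process with values $\pm1$. The equation $\mathrm d\tilde W_t=\epsilon_t(\tilde W)\,\mathrm dW_t$ can be solved interval by interval, and $\tilde W$ is a Brownian motion. A tilde will denote evaluation along $\tilde W$. Then $\tilde\xi$ has the law of $\xi$, and
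$$\mathrm d\tilde X=\Xi(\tilde X,\tilde\pi)\,\mathrm dt+\tilde\epsilon\tilde\pi\,\mathrm dW,\qquad\Xi(x,\pi)=g(x-\pi)+\mu\pi .$$

The slope of $\Xi$ in $\pi$ lies in $[a_2,a_1]$. So $\tilde X$ is a wealth process with portfolio $\tilde\epsilon\tilde\pi$, from which money is withdrawn at the rate
$$\Xi(\tilde X,\tilde\epsilon\tilde\pi)-\Xi(\tilde X,\tilde\pi)\ge2a_2\tilde\pi^--a_1\big(|\tilde\pi|-\tilde\epsilon\tilde\pi\big).$$
Let $r$ price $\tilde\xi$. The computation behind (2.3) gives
$$\mathcal C(\tilde\xi)\le\mathcal C(\xi)-2a_2\,\mathbb E\!\int_0^T\!H_t^r\tilde\pi_t^-\,\mathrm dt+a_1\,\mathbb E\!\int_0^T\!H_t^r\big(|\tilde\pi_t|-\tilde\epsilon_t\tilde\pi_t\big)\mathrm dt .$$
By Cauchy–Schwarz, the first expectation is at least
$$\Big(\mathbb E\int_0^T(\pi_t^-)^{1/2}\,\mathrm dt\Big)^2\Big/\ \mathbb E\int_0^T(H^r_t)^{-1}\,\mathrm dt\ \ge c>0,$$
and the second is at most $C\,\big\||\pi|-\epsilon\pi\big\|_{L^2(\mathrm dt\otimes\mathrm d\mathbb P)}$. Here $c$ and $C$ do not depend on $\epsilon$ or $r$. Taking $\epsilon$ close in measure to the sign of $\pi$ on $\{\pi\ne0\}$, we obtain $\mathcal C(\tilde\xi)<\mathcal C(\xi)$, a contradiction. $\square$

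**Lemma 6.3.** *Let $(X,\pi)$ be the hedge of $f(S_T)$. If $\pi\ge0$ a.e., then $f$ is nondecreasing up to a null set. If $Y\ge0$ a.e. or $Y\le0$ a.e., then $f(s)/s$ is monotone up to a null set.*

*Proof.* For $f\in C_c^\infty(0,\infty)$, the semilinear problem
$$u_t+\tfrac12(u_{yy}-u_y)=g(u-u_y),\qquad u(y,T)=f(e^y),$$
has a bounded classical solution with bounded gradient. By Itô's formula, $(X_t,\pi_t)=(u,u_y)(\ln S_t,t)$. Approximate a general $f(S_T)$ in $L^2$ by such claims. The hedges converge in $L^2$, so the same representation holds for a.e. $t$, with $u(\cdot,t)\in H^1_{\rm loc}(\mathbb R)$.

If $\pi\ge0$, then $X_t$ is a nondecreasing function of $S_t$ for a.e. $t$. For an independent copy $(X',S')$, this gives $(X_t-X_t')(S_t-S_t')\ge0$. Letting $t\to T$ proves the first assertion. The second follows in the same way for $X_t/S_t$, because $u-u_y=-e^y(e^{-y}u)_y$. $\square$

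**Sufficiency of (3.1).** This part is essentially in [24]. Suppose that $f(s)/s$ is nonincreasing. The Black–Scholes price $U(s,t)$ at rate $r_1$ inherits this property, so its cash balance $-s^2(U/s)_s$ is nonnegative. Hence the constant rate $r_1$ prices $f(S_T)$. If $f(s)/s$ is nondecreasing, the same holds for $r_2$. In both cases $H_T^{r_i}$ is a multiple of $S_T^{-a_i}$, so $f(S_T)$ is a nonincreasing function of it. Theorem 3.3 applies.

**Necessity of (3.1).** Let $\xi=f(S_T)$ be cost-efficient. By Lemmas 6.2 and 6.3 we may take $f$ nondecreasing and right-continuous. Constants satisfy (3.1), so assume that $f$ is not constant. Fix $t\in(0,T)$.

*Step 1: $X_t$ is cost-efficient for the horizon $t$.* For each $s>0$, the density of $\ln(sS_T/S_t)$ is bounded by a multiple of the density of $\ln S_T$. So $f(sS_T/S_t)\in L^2$. Let $U(s)$ be its cost at time $t$. Since $f$ is nondecreasing and not constant, (2.4) on $[t,T]$ shows that $U$ is strictly increasing.

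Let $S'$ be $\mathcal F_t$-measurable with the law of $S_t$. The increments of $W$ after $t$ are independent of $\mathcal F_t$. Hence $f(S'S_T/S_t)$ has the law of $\xi$, and its hedge is worth $U(S')$ at time $t$. In particular $X_t=U(S_t)$.

As $U$ is strictly increasing, every $\mathcal F_t$-measurable variable with the law of $X_t$ has the form $U(S')$. If it cost less than $X_t$, then $f(S'S_T/S_t)$ would cost less than $\xi$. This proves Step 1.

*Step 2: the shadow rate is analytic.* Apply Theorem 3.3 on $[0,t]$. There is a rate process $r$ that prices $X_t$, such that $U(S_t)$ is a nonincreasing function of $H_t^r$. Both variables have atomless laws, so $H_t^r$ is in turn a function of $S_t$. Write $H_t^rS_t=k(W_t)$ with $k>0$. By (6.1), $H_u^rS_u=\Psi(W_u,u)$ for $0<u<t$, where
$$\Psi(w,u)=\int_{\mathbb R}\frac{k(y)}{\sqrt{2\pi(t-u)}}\exp\Big(-\frac{(y-w)^2}{2(t-u)}\Big)\mathrm dy>0 .$$
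Since $\int k(y)e^{-y^2/(2t)}\mathrm dy<\infty$, this integral converges uniformly in a complex neighbourhood of each point of $\mathbb R\times(0,t)$. So $\Psi$ is real analytic there. Comparing diffusion coefficients in (6.1), we find
$$r_u=\rho(W_u,u)\quad\text{a.e. on }(0,t)\times\Omega,\qquad\rho=\mu-1+\Psi_w/\Psi,$$
and $\rho$ is real analytic.

*Step 3: the cash balance has one sign.* Suppose that $\{Y>0\}$ and $\{Y<0\}$ both have positive measure. Choose $t<T$ so that both meet $(0,t)\times\Omega$ in positive measure. Since $r$ prices $X_t$, the sets $\{\rho=r_1\}$ and $\{\rho=r_2\}$ both have positive Lebesgue measure. Analyticity forces $r_1\equiv\rho\equiv r_2$, a contradiction.

So $Y$ has one sign, and Lemma 6.3 gives (3.1). $\square$

## 7 Concluding Remarks

Under different borrowing and saving rates, the optimal Markowitz payoff is an occupation-time derivative. It depends on the price path only through $S_T$ and the increasing process $N$. No finite set of deterministic fixing dates can replace this process. More generally, no European claim whose hedge both borrows and saves is cost-efficient.

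We have found the order of the loss in Theorem 3.2, but not its asymptotic constant. Our proofs use $\mu>r_2$ and a single stock. With several stocks a fully invested portfolio need not be buy-and-hold, and we do not know what replaces $N$.

## Appendix: Proof of Lemma 4.1

We use the time to maturity $s=T-t$, and the standard $L^p$ estimates, Schauder estimates and maximum principles of [17]. By (4.2),
$$\mathcal D=\{\phi>0\}=\{(z,s):z<z_0(s),\ 0\le s\le T\}$$
for a $C^1$ function $z_0$. On $\mathcal D$ put $\ell=\ln\phi$ and $J=-\ell_z=1/R>0$. Regard $A=\min\{\max\{1/J,a_2\},a_1\}$ as a Lipschitz function of $J$. Then (4.1) becomes
$$\ell_s=a(J)\ell_{zz}+\Phi(J),\qquad a=\tfrac12A^2,\qquad\Phi=\tfrac12A^2J^2+\big(\mu-A-\tfrac12A^2\big)J-\mu+A. \tag{A.1}$$
The partial derivative of the last expression in $A$ is $(AJ-1)(J-1)$. It vanishes wherever $A$ varies with $J$. Hence $\Phi'=A^2J+\mu-A-\frac12A^2$, which is Lipschitz.

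*Step 1: regularity.* The functions $a(J)$, $\Phi(J)$ and $\Phi'(J)$ are locally Lipschitz in $z$ and Hölder in $s$, and $\ell_{zz}$ is locally bounded. Difference quotients in $z$ in (A.1) and the interior $L^p$ estimates give $J\in W^{2,1}_{p,\rm loc}$ for $s>0$ and all $p<\infty$. Moreover $J_s=(aJ_z)_z-\Phi'J_z$. So $K=\int_0^Ja(j)\,\mathrm dj$ satisfies
$$K_s=a(J)K_{zz}-\Phi'(J)K_z. \tag{A.2}$$
By Schauder theory, $K\in C^{2+\alpha,1+\alpha/2}_{\rm loc}$ for $s>0$.

The same difference-quotient argument applies to (A.2). It shows that $I=K_z=aJ_z$ is a strong solution of
$$I_s=aI_{zz}+\big(\partial_z[a(J)]-\Phi'(J)\big)I_z-\partial_z[\Phi'(J)]\,I. \tag{A.3}$$
The function $I$ is locally Hölder continuous on $\mathcal D$, up to $s=0$. The coefficients of (A.3) are bounded by $C(1+J+|J_z|)$.

*Step 2: monotonicity.* By (4.3), there is $\varepsilon>0$ such that $R_z<0$, and hence $I>0$, for $z_0(s)-\varepsilon\le z<z_0(s)$. At $s=0$ we have $J=e^z/(2-e^z)$, so $I>0$ there too.

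For $z$ near $-\infty$, (4.2) gives $\phi\ge c$ and $A=a_1$. There $\phi_z$ is a bounded solution of a constant-coefficient equation with initial value $-\frac12e^z$, so $\phi_{zz}$ is bounded. Thus $I$ and the coefficients of (A.3) are bounded on $\{z\le z_0(s)-\varepsilon\}$. The weak and strong maximum principles give $I>0$ on this set.

Hence $R_z<0$ on $\mathcal D$. The function $R(\cdot,s)$ decreases from $+\infty$ to $0$ on $(-\infty,z_0(s))$ and is nonpositive beyond. So $l$ and $b$ are well defined and continuous, and $l<b$.

*Step 3: Lipschitz bound.* The curves $l$ and $b$ are level curves of $K$, and $K_z\ge c$ on them. By the implicit function theorem it suffices to bound $K_s$ on these curves. By Step 1, only small $s$ needs attention.

Choose a compact rectangle in $\mathcal D$ with base on $\{s=0\}$ that contains the initial parts of both curves, at a positive distance from its lateral sides. Let $(z_1,s_1)$ lie on one of the curves, with $s_1>0$ small. Subtract from $K$ the tangent line of $K(\cdot,0)$ at $z_1$, and call the result $\tilde K$. Since $K(\cdot,0)$ has a Lipschitz derivative, $|\tilde K|\le C(z-z_1)^2$ on the parabolic boundary of the rectangle.

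The right side of $\tilde K_s-a\tilde K_{zz}=-\Phi'(J)I$ is bounded and Hölder continuous on the rectangle. The maximum principle gives
$$|\tilde K|\le C\big((z-z_1)^2+s\big).$$
The scaled interior Schauder estimate on $\{|z-z_1|\le\sqrt{s_1},\ s_1/2\le s\le s_1\}$ now yields
$$|K_s(z_1,s_1)|\le C\big(s_1^{-1}\sup|\tilde K|+1\big)\le C,$$
where the supremum is taken over that cylinder and $C$ does not depend on $(z_1,s_1)$. $\square$

## References

[1] D. G. Aronson, Non-negative solutions of linear parabolic equations, *Ann. Scuola Norm. Sup. Pisa* 22 (1968).

[2] C. Bernard, P. Boyle and S. Vanduffel, Explicit representation of cost-efficient strategies, *Finance* 35 (2014).

[3] C. Bernard and S. Sturm, Cost-efficiency in incomplete markets, arXiv:2206.12511. See also the companion paper [4].

[4] C. Bernard and S. Sturm, Examples and counterexamples of cost-efficiency in incomplete markets, preprint, 2024.

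[5] Z. Chen and L. Epstein, Ambiguity, risk, and asset returns in continuous time, *Econometrica* 70 (2002).

[6] J. C. Cox and H. E. Leland, On dynamic investment strategies, *J. Econom. Dynam. Control* 24 (2000).

[7] J. Cvitanić and I. Karatzas, Hedging contingent claims with constrained portfolios, *Ann. Appl. Probab.* 3 (1993).

[8] M. Dai, Z. Q. Xu and X. Y. Zhou, Continuous-time Markowitz's model with transaction costs, *SIAM J. Financial Math.* 1 (2010).

[9] P. H. Dybvig, Inefficient dynamic portfolio strategies or how to throw away a million dollars in the stock market, *Rev. Financ. Stud.* 1 (1988).

[10] N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, *Math. Finance* 7 (1997).

[11] S. Ellinger, Sharp lower error bounds for strong approximation of SDEs with piecewise Lipschitz continuous drift coefficient, *J. Complexity* 81 (2024).

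[12] C. Guan, X. Shi and Z. Q. Xu, Continuous-time Markowitz's mean-variance model under different borrowing and saving rates, arXiv:2201.00914.

[13] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[14] M. Hu, F. Wang and G. Zheng, Quasi-continuous random variables and processes under the $G$-expectation framework, *Stochastic Process. Appl.* 126 (2016).

[15] E. Jouini and H. Kallal, Efficient trading strategies in the presence of market frictions, *Rev. Financ. Stud.* 14 (2001).

[16] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[17] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, 1996.

[18] C. Martini, On the marginal laws of one-dimensional stochastic integrals with uniformly elliptic integrand, *Ann. Inst. H. Poincaré Probab. Statist.* 36 (2000).

[19] H. Markowitz, Portfolio selection, *J. Finance* 7 (1952).

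[20] T. Müller-Gronbach and L. Yaroslavtseva, Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise, arXiv:2010.00915.

[21] H.-L. Ngo and S. Ogawa, On the discrete approximation of occupation time of diffusion processes, *Electron. J. Stat.* 5 (2011).

[22] A. Pelsser and T. Vorst, Transaction costs and efficiency of portfolio strategies, *European J. Oper. Res.* 91 (1996).

[23] M. Sion, On general minimax theorems, *Pacific J. Math.* 8 (1958).

[24] M. Xu, Z. Q. Xu and X. Y. Zhou, $g$-Expectation of distributions, arXiv:2208.06535.

[25] X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, *Appl. Math. Optim.* 42 (2000).
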